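# Identifiability of the Acoustic Feedback Path When the Autoregressive Input Model Changes at Every Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback cancellers based on the prediction error method (PEM) separate the feedback path from the input signal by fitting an autoregressive (AR) model to the latter. The two-channel adaptive feedback canceller (2ch-AFC) was recently shown to succeed when the numerator of the forward path is longer than this AR model. That result assumes one fixed AR model, which speech does not follow. In this paper, the AR coefficients and the excitation variance may take new, unknown values at every sample, subject to uniform bounds. The setting is offline identification from $T$ samples, in a stable loop with a known linear time-invariant forward path whose denominator is no longer than the feedback path. It is shown that the same length condition is necessary and sufficient for identifiability, although the 2ch-AFC itself can be biased. Under this condition, for Gaussian inputs with covariance eigenvalues bounded above and below, a scalar weighting of the samples makes the 2ch-AFC consistent. The minimax error is then of exact order $(\log T)^{n/4}/\sqrt T$, with $n$ the number of AR lags. If the coefficients may also depend on the past input, and the excitation is zero-mean and sub-Gaussian with a density bounded below on bounded sets, the exact order is $T^{-1/(n+2)}$.

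**Index Terms**—Acoustic feedback cancellation, Identifiability conditions, Minimax estimation, Time-varying autoregressive model

## I. INTRODUCTION

Hearing instruments and public address systems pick up part of their own output, which limits the gain they can provide. Adaptive feedback cancellation raises this limit by subtracting an estimate of the feedback signal [1]. The loudspeaker signal is, however, a filtered copy of the input signal, so that correlation in the input is easily mistaken for feedback.

Prediction error method (PEM) algorithms address this by fitting an autoregressive (AR) input model together with the feedback path [2], [3]. Identifiability is known to follow from time variation, non-linearity or sufficient delay in the forward path. For the two-channel adaptive feedback canceller (2ch-AFC) of [3], Roebben et al. [4] replaced the delay requirement by an invertibility-based condition: the forward path numerator must have more coefficients than the AR model. Order conditions of this type also appear in closed-loop system identification [5], [6].

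The order conditions in [4]–[6] concern a single AR model, whereas the spectrum and the level of speech change continually. Indeed, [4] reports less added stable gain for real speech than for stationary AR noise. The usual remedy is to hold the AR model constant over a frame and to estimate it anew in each frame [7]. Similar source models are used in blind dereverberation [8], [9]. These approaches rely on the input model staying fixed long enough to be estimated.

In this paper, it is shown that the input model need not stay fixed for any length of time. Every sample may have its own AR coefficients and variance, so that there are more unknowns than observations. For a stable loop with a fixed canceller, and under the assumptions of Section II, three results are obtained.

1. For Gaussian inputs, the condition of [4] is necessary and sufficient for identifiability. A weighted 2ch-AFC then recovers the feedback path in closed form (Theorem 1).
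2. Under this condition, the best possible error for Gaussian inputs is of order $(\log T)^{n/4}/\sqrt T$. Dropping stationarity thus costs a logarithmic factor, which no algorithm can avoid (Theorem 2).
3. The condition remains necessary and sufficient for signal-dependent coefficients and non-Gaussian excitation. The best possible error is then of order $T^{-1/(n+2)}$ (Theorem 3).

The underlying observation is that the AR coefficients have no effect on a sample whose $n$ predecessors are zero. Whatever remains predictable at such instants is feedback. The invertibility-based condition ensures that nearly such instants occur while the loudspeaker signal is still informative.

Section II defines the signal model, and Section III introduces the weighted 2ch-AFC. Identifiability is established in Section IV, and the optimal accuracy in Section V. Section VI relates the results to earlier work, and Section VII concludes the paper.

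## II. SIGNAL MODEL

### A. CLOSED LOOP

The notation follows [4]. Filters are polynomials in the delay operator $q^{-1}$, bold symbols collect their coefficients, and $|\cdot|$ is the Euclidean norm. All signals vanish for $k\le0$. The microphone and loudspeaker signals

$$m[k]=F(q)l[k]+s[k],\qquad l[k]=G(q)\big(m[k]-\hat F_0(q)l[k]\big)\tag{1}$$

are observed for $k=1,\dots,T$. The unknown feedback path $F$ and the known, fixed canceller $\hat F_0$ each have $L_F$ coefficients.

The forward path $G=G_{\rm N}/G_{\rm D}$ is known, with $G_{\rm N}$ and $G_{\rm D}$ coprime. The numerator is $G_{\rm N}=\sum_{j=1}^{\nu}g_jq^{-j}$, where $\nu=L_{G_{\rm N}}-1$ and $g_\nu\neq0$. The denominator has constant term $1$ and $L_{G_{\rm D}}\le L_F$ coefficients, which is the practical case according to [4].

The vector $\mathbf f$ lies in a known compact set $\mathcal F\subset\mathbb R^{L_F}$ with $\hat{\mathbf f}_0$ in its interior. The loop is stable on $\mathcal F$, i.e., $G_{\rm D}-G_{\rm N}(F-\hat F_0)$ has no zeros with $|q|\ge1$. The compensated signal

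$$e[k]=m[k]-\hat F_0(q)l[k]=\frac{1}{1-G(q)(F(q)-\hat F_0(q))}\,s[k]\tag{2}$$

carries the same information as the observations, since $l=Ge$ and $m=(1+\hat F_0G)e$.

### B. INPUT SIGNAL

With $n=L_A-1\ge1$, the input obeys

$$D_k(q)s[k]=s[k]+\sum_{i=1}^n d_k[i]\,s[k-i]=w[k].\tag{3}$$

Write $\mathbf d_k=[1\;\;\bar{\mathbf d}_k^\top]^\top$. No smoothness in $k$ is assumed. For a fixed $\Lambda>1$, two classes are considered.

* **Class $\mathcal G$.** The $\mathbf d_k$ are deterministic, and the $w[k]$ are independent zero-mean Gaussian variables with unknown variances. The covariance matrix of $(s[1],\dots,s[T])$ has its eigenvalues in $[1/\Lambda,\Lambda]$.
* **Class $\mathcal N$.** Each $\mathbf d_k$ is a measurable function of $s[1],\dots,s[k-1]$, with $|\bar{\mathbf d}_k|\le\Lambda$ and $\mathbb E\,s[k]^2\le\Lambda$. Given these samples, $w[k]$ has zero mean, satisfies $\mathbb E\exp(tw[k])\le\exp(\Lambda t^2/2)$ for all real $t$, and has a density of at least $\rho$. Here $\rho$ is a fixed continuous positive function that does not exceed the standard normal density.

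For large enough $\Lambda$, class $\mathcal G$ contains any uniformly exponentially stable Gaussian model (3) with bounded coefficients and with variances bounded above and below. By Cholesky factorisation, it consists exactly of the zero-mean Gaussian laws whose inverse covariance has eigenvalues in $[1/\Lambda,\Lambda]$ and is $n$-banded, i.e., zero at entries with $|i-j|>n$. The bound $|\bar{\mathbf d}_k|\le\Lambda$ also holds in $\mathcal G$ for $k>n$, because

$$|\mathbf d_k|^2/\Lambda\le\operatorname{Var}w[k]\le\operatorname{Var}s[k]\le\Lambda .$$

### C. PERFORMANCE MEASURE

The minimax error $\mathcal E_T(\mathcal S)$ over a class $\mathcal S$ is the infimum of all $x$ for which some estimator $\hat{\mathbf f}$ satisfies

$$\Pr\{|\hat{\mathbf f}-\mathbf f|>x\}\le\tfrac14\quad\text{for all }\mathbf f\in\mathcal F\text{ and all inputs in }\mathcal S.\tag{4}$$

The feedback path is *identifiable* over $\mathcal S$ if $\mathcal E_T(\mathcal S)\to0$. The upper bounds below also hold, with other constants, at any fixed confidence level.

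Positive constants $c,C$ may change from line to line. They depend only on $n,L_F,G,\hat F_0,\mathcal F,\Lambda$ and $\rho$. Throughout, $T$ is sufficiently large.

## III. TWO-CHANNEL ADAPTIVE FEEDBACK CANCELLER

Let $L_B=L_F+n$ and $p=n+L_B$, and define

$$\mathbf l[k]=\big[l[k]\;\cdots\;l[k-L_B+1]\big]^\top,\qquad \mathbf i[k]=\big[m[k-1]\;\cdots\;m[k-n]\;\;\mathbf l[k]^\top\big]^\top\in\mathbb R^p.$$

Applying $D_k(q)$ to (1) gives, with $*$ denoting convolution,

$$m[k]=-\boldsymbol\theta_k^\top\mathbf i[k]+w[k],\qquad\boldsymbol\theta_k=\begin{bmatrix}\bar{\mathbf d}_k\\-\mathbf d_k*\mathbf f\end{bmatrix}.\tag{5}$$

A vector $\boldsymbol\theta=[\bar{\mathbf a}^\top\;\mathbf b^\top]^\top$ defines filters $A$ and $B$ with coefficients $[1\;\bar{\mathbf a}^\top]^\top$ and $\mathbf b$. Let $\Phi(\boldsymbol\theta)$ contain the first $L_F$ coefficients of $-B/A$. This is a polynomial function of $\boldsymbol\theta$. The 2ch-AFC [3] computes

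$$\hat{\mathbf f}=\Phi(-R^{-1}\mathbf r),\qquad R=\frac1T\sum_k\mathbf i[k]\mathbf i[k]^\top,\qquad\mathbf r=\frac1T\sum_k\mathbf i[k]m[k].\tag{6}$$

### A. BIAS UNDER TIME VARIATION

One change of the AR model can already bias (6). Let $F=\hat F_0=0$ and $G=q^{-2n}$, which satisfies both the delay-based and the invertibility-based condition. Let $w$ be standard white Gaussian noise and $0<a<1$. Take $D_k=1-aq^{-n}$ for $k\le T/2$, and $D_k=1+aq^{-n}$ afterwards.

The sample autocorrelation of $s$ tends to $a^{2|j|}/(1-a^2)$ at lag $2nj$, and to zero at all other lags. Up to scale, this is the autocorrelation of the AR model $1-a^2q^{-2n}$. Its optimal predictor $a^2s[k-2n]=a^2l[k]$ is available to (6). Hence $A\to1$, $B\to-a^2$ and $\hat F\to a^2\ne F$.

The limit of $R$ is a principal submatrix of the corresponding Toeplitz matrix, so its condition number is at most $(1+a^2)^2/(1-a^2)^2$. For $a^2=1/2$, a spurious loop gain of $1/2$ is thus obtained with a condition number of at most $9$.

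### B. WEIGHTED ALGORITHM

The bias arises because (6) averages the $\boldsymbol\theta_k$ with *matrix* weights. *Scalar* weights would be harmless, since $\boldsymbol\theta_k$ is affine in $\bar{\mathbf d}_k$. Any convex combination $\bar{\boldsymbol\theta}$ of the $\boldsymbol\theta_k$ satisfies $B=-AF$, and hence $\Phi(\bar{\boldsymbol\theta})=\mathbf f$.

To obtain scalar weights, fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$. Let $\omega$ be the function on $\mathbb R^p$ with Fourier transform $\hat\omega(\boldsymbol\xi)=-\frac12|\boldsymbol\xi|^2\chi(|\boldsymbol\xi|^2)$. It is a real, radial Schwartz function, which takes both signs. The *weighted 2ch-AFC* is $\hat{\mathbf f}=\Phi(-R_\omega^{-1}\mathbf r_\omega)$, where

$$R_\omega=\frac{1}{Th^{p+2}}\sum_k\omega\Big(\frac{\mathbf i[k]}h\Big)\mathbf i[k]\mathbf i[k]^\top,\qquad\mathbf r_\omega=\frac{1}{Th^{p+2}}\sum_k\omega\Big(\frac{\mathbf i[k]}h\Big)\mathbf i[k]m[k].\tag{7}$$

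If $R_\omega$ is singular, $\hat{\mathbf f}_0$ is returned. The weight of a sample depends only on the energy of $\mathbf i[k]$. In this and all later estimators, sums run over $k_0<k\le T$. The constant $k_0$ and the bandwidth $h$ are fixed next.

## IV. IDENTIFIABILITY

For $L_{G_{\rm D}}\le L_F$, the invertibility-based condition of [4] reads

$$L_{G_{\rm N}}>L_A,\quad\text{i.e.,}\quad\nu>n.\tag{8}$$

Section IV-A derives three consequences of (8). Section IV-B shows that (8) makes the weighted 2ch-AFC consistent over $\mathcal G$, and Section IV-C shows that no algorithm is consistent without it.

### A. PRELIMINARIES

*1) Excitation.* Since $G$ contains a delay and the loop is stable on the compact set $\mathcal F$,

$$\mathbf i[k]=\sum_{j\ge1}\boldsymbol\gamma_j\,s[k-j],\qquad\sum_j|\boldsymbol\gamma_j|\le C,$$

with each $\boldsymbol\gamma_j$ continuous in $\mathbf f$. A vector orthogonal to all $\boldsymbol\gamma_j$ defines polynomials $V_m$ and $V_l$, with $\deg V_m\le n$, such that $V_m(1+\hat F_0G)+V_lG=0$. Equivalently,

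$$V_mG_{\rm D}=-(V_m\hat F_0+V_l)G_{\rm N}.$$

By coprimeness, $G_{\rm N}$ divides $V_m$. Then (8) forces $V_m=0$, and hence $V_l=0$. The $\boldsymbol\gamma_j$ therefore span $\mathbb R^p$. By compactness, there is a $k_0\ge p$ with

$$\sum_{j=1}^{k_0}\boldsymbol\gamma_j\boldsymbol\gamma_j^\top\succeq cI\quad\text{for all }\mathbf f\in\mathcal F.\tag{9}$$

In class $\mathcal G$, and for $k>k_0$, the vector $\mathbf i[k]$ is consequently zero-mean Gaussian with covariance between $cI$ and $CI$.

*2) Variance.* In class $\mathcal G$, smooth functions $\phi_k$ with bounded gradients satisfy

$$\operatorname{Var}\sum_k\phi_k(\mathbf i[k])\le C\sum_k\mathbb E|\nabla\phi_k(\mathbf i[k])|^2,\qquad\mathbb E\Big(\sum_k\phi_k(\mathbf i[k])w[k]\Big)^2\le C\sum_k\mathbb E\,\phi_k(\mathbf i[k])^2.\tag{10}$$

The first bound follows from the Gaussian Poincaré inequality $\operatorname{Var}\phi(\mathbf s)\le\Lambda\,\mathbb E|\nabla\phi(\mathbf s)|^2$, because the map $\mathbf s\mapsto(\mathbf i[k])_k$ has norm at most $C$. The second holds because its summands are martingale differences.

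*3) Smoothing.* Let $K$ be a Schwartz function on $\mathbb R^d$ whose Fourier transform $\hat K$ is constant on the unit ball. Let $\mathbf y$ be Gaussian with density $\pi_{\mathbf y}$, any mean, and covariance at least $cI$. Then

$$\mathbb E\,h^{-d}K(\mathbf y/h)=\hat K(\mathbf 0)\,\pi_{\mathbf y}(\mathbf 0)+O(1/T)\quad\text{for }h=(C_1\log T)^{-1/2},\tag{11}$$

provided that the constant $C_1$ is large enough. Indeed, by Parseval's identity the error is at most $C\int_{|\boldsymbol\xi|>1/h}\exp(-c|\boldsymbol\xi|^2/2)\,d\boldsymbol\xi$. This bandwidth is used in (7) and in Section V-A.

### B. SUFFICIENCY

The Fourier transform of $\omega(\mathbf u)\mathbf u\mathbf u^\top$ is $-\nabla^2\hat\omega$, which equals $I$ on the unit ball. Let $\pi_k\in[c,C]$ be the density of $\mathbf i[k]$ at the origin. Then (5) and (11) give

$$\mathbb ER_\omega=\Big(\frac1T\sum_k\pi_k\Big)I+O(1/T),\qquad\mathbb E\mathbf r_\omega=-\frac1T\sum_k\pi_k\boldsymbol\theta_k+O(1/T).\tag{12}$$

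The weights are now scalar.

By (5), each entry of $TR_\omega$ and $T\mathbf r_\omega$ is a sum of terms $h^{-p}K(\mathbf i[k]/h)$ and $h^{-p-1}K(\mathbf i[k]/h)w[k]$ with bounded coefficients, where $K$ ranges over finitely many Schwartz functions. As $\mathbf i[k]$ has a bounded density, (10) bounds the variance of each entry of $R_\omega$ and $\mathbf r_\omega$ by $C/(Th^{p+2})$.

By Chebyshev's inequality, with probability at least $3/4$, the vector $-R_\omega^{-1}\mathbf r_\omega$ lies within $C(Th^{p+2})^{-1/2}$ of $\bar{\boldsymbol\theta}=\sum_k\pi_k\boldsymbol\theta_k/\sum_k\pi_k$. Since $\Phi$ is Lipschitz on bounded sets and $\Phi(\bar{\boldsymbol\theta})=\mathbf f$, on this event

$$|\hat{\mathbf f}-\mathbf f|\le C\,(\log T)^{(p+2)/4}/\sqrt T.\tag{13}$$

### C. NECESSITY

Necessity follows from the classical ambiguity of low-order feedback [5]. Let $\nu\le n$, let $w$ be standard white Gaussian noise, and fix a small $\varepsilon>0$. By (2), the two systems

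$$F=\hat F_0,\;\;s=\frac{w}{1+\varepsilon G_{\rm N}}\qquad\text{and}\qquad F=\hat F_0-\varepsilon G_{\rm D},\;\;s=w$$

produce the same signal $e$. Both paths lie in $\mathcal F$, and both inputs lie in $\mathcal G\cap\mathcal N$ for every $T$. This completes the proof of the first result.

**Theorem 1.** *In the setting of Section II,*

$$\boxed{\text{the feedback path is identifiable over }\mathcal G\iff L_{G_{\rm N}}>L_A.}$$

*Under this condition, the weighted 2ch-AFC satisfies (13) with probability at least $3/4$, for every $\mathbf f\in\mathcal F$ and every input in $\mathcal G$.*

## V. IDENTIFICATION ACCURACY

Condition (8) is assumed throughout this section. Sections V-A and V-B show that $\mathcal E_T(\mathcal G)$ is of order $(\log T)^{n/4}/\sqrt T$. Section V-C shows that $\mathcal E_T(\mathcal N)$ is of order $T^{-1/(n+2)}$.

### A. GAUSSIAN INPUTS: UPPER BOUND

The weighted 2ch-AFC uses a shrinking bandwidth in all $p$ coordinates. It will be shown that $n$ coordinates suffice.

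For a candidate $\mathbf f'$, put

$$\boldsymbol\Delta=\mathbf f-\mathbf f',\qquad s'=m-F'l,\qquad\mathbf x'[k]=\big[s'[k-1]\;\cdots\;s'[k-n]\big]^\top.$$

By (1) and (3),

$$s'[k]=w[k]-\bar{\mathbf d}_k^\top\mathbf x'[k]+(\mathbf d_k*\boldsymbol\Delta)^\top\mathbf l[k].\tag{14}$$

The linear map $\mathbf i[k]\mapsto(\mathbf x'[k],\mathbf l[k])$ and its inverse are uniformly bounded for bounded $\mathbf f'$.

In a first step, loudspeaker patterns are selected for which the sign of the last term in (14) does not depend on $\mathbf d_k$. Fix distinct $\zeta_1,\dots,\zeta_{L_F}\in(0,1/(4\Lambda)]$, and let $\mathbf y_j=[1\;\zeta_j\;\cdots\;\zeta_j^{L_B-1}]^\top$. Then

$$(\mathbf d*\boldsymbol\Delta)^\top\mathbf y_j=\Big(\sum_id[i]\zeta_j^i\Big)\Big(\sum_i\Delta[i]\zeta_j^i\Big).$$

The first factor is at least $2/3$ when $|\bar{\mathbf d}|\le\Lambda$. The second has modulus at least $c|\boldsymbol\Delta|$ for some $j$, since the Vandermonde matrix is invertible. Replacing $\mathbf y_j$ by $\mathbf y$ changes the left side by at most $C|\boldsymbol\Delta||\mathbf y-\mathbf y_j|$.

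Choose smooth functions $\psi_j$ with values in $[0,1]$, equal to $1$ near $\mathbf y_j$ and supported in a sufficiently small fixed ball around it. For every $\boldsymbol\Delta$, there are then an index $j$ and a sign $\sigma$ such that

$$\sigma\,(\mathbf d*\boldsymbol\Delta)^\top\mathbf y\ge c_*|\boldsymbol\Delta|\quad\text{for all }\mathbf y\in\operatorname{supp}\psi_j\text{ and all }|\bar{\mathbf d}|\le\Lambda,\tag{15}$$

where $c_*>0$ is a constant.

In a second step, let $K$ be the function on $\mathbb R^n$ with Fourier transform $\chi(|\boldsymbol\xi|^2)$, and define

$$\Psi_j(\mathbf f')=\frac1{Th^n}\sum_kK\Big(\frac{\mathbf x'[k]}h\Big)\psi_j(\mathbf l[k])\,s'[k],\qquad\hat{\mathbf f}\in\arg\min_{\mathbf f'\in\mathcal F}|\boldsymbol\Psi(\mathbf f')|.\tag{16}$$

Insert (14) and apply (11) conditionally on $\mathbf l[k]$. The Fourier transform of $\mathbf uK(\mathbf u)$ vanishes on the unit ball. Hence, with $\pi'_k$ the density of $(\mathbf x'[k],\mathbf l[k])$,

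$$\mathbb E\Psi_j(\mathbf f')=\frac1T\sum_k\int\psi_j(\mathbf y)\,(\mathbf d_k*\boldsymbol\Delta)^\top\mathbf y\;\pi'_k(\mathbf 0,\mathbf y)\,d\mathbf y+O(1/T).$$

This density is bounded below on bounded sets, so (15) yields

$$|\mathbb E\boldsymbol\Psi(\mathbf f')|\ge c_1|\boldsymbol\Delta|-C/T,\qquad|\mathbb E\boldsymbol\Psi(\mathbf f)|\le C/T.\tag{17}$$

In a third step, the fluctuation $\mathbf Z=\boldsymbol\Psi-\mathbb E\boldsymbol\Psi$ is bounded. At $\mathbf f'=\mathbf f$, and with $\mathbf u=\mathbf x'[k]/h$, the summands of $T\Psi_j$ are

$$h^{-n}K(\mathbf u)\psi_j(\mathbf l[k])\,w[k]-h^{1-n}\,\bar{\mathbf d}_k^\top\mathbf u\,K(\mathbf u)\psi_j(\mathbf l[k]).$$

Thus (10) gives $\mathbb E|\mathbf Z(\mathbf f)|^2\le C/(Th^n)$.

Now fix a ball containing $\mathcal F$. On this ball, every $\mathbf f'$-derivative of a summand, up to order $L_F+1$, has the form $\phi_k(\mathbf i[k])+\tilde\phi_k(\mathbf i[k])w[k]$ with $|\nabla\phi_k|+|\tilde\phi_k|\le Ch^{-C}$. By (10), these derivatives of $\mathbf Z$ have second moments of at most $(\log T)^C/T$. The Sobolev embedding theorem on the ball then gives $\mathbb E\sup|\nabla\mathbf Z|^2\le(\log T)^C/T$.

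With probability tending to one, $\mathbf Z$ is therefore Lipschitz with constant $c_1/2$. On this event, (17) and $|\boldsymbol\Psi(\hat{\mathbf f})|\le|\boldsymbol\Psi(\mathbf f)|$ imply

$$c_1|\hat{\mathbf f}-\mathbf f|\le2|\mathbf Z(\mathbf f)|+\tfrac{c_1}2|\hat{\mathbf f}-\mathbf f|+C/T.$$

Chebyshev's inequality now gives

$$\mathcal E_T(\mathcal G)\le C(\log T)^{n/4}/\sqrt T.\tag{18}$$

### B. GAUSSIAN INPUTS: LOWER BOUND

Two mixtures of admissible inputs will be constructed that make two feedback paths hard to distinguish. Changing $F$ from $\hat F_0$ to $\hat F_0+\varepsilon G_{\rm D}$ adds, to first order, $\varepsilon\sum_ke[k]\,G_{\rm N}(q)e[k]$ to the log-likelihood of a white input. An AR model can only act on products of samples at most $n$ apart. The first two steps express most of the added term through such products.

Let $\mathbf u=(u_0,\dots,u_\nu)$, and let $\mathbf t(\mathbf u)\in\mathbb R^N$ list the products $u_iu_j$ with $0\le j-i\le n$. Fix

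$$\eta=\frac1{1250(\nu+1)},\qquad\varrho=4\cdot11^N,\qquad\delta=\min\Big\{\frac\eta{2N\varrho},\;\frac{1-1/\min(\Lambda,2)}{2N(\nu+1)}\Big\},$$

and define

$$\|\phi\|_*=\sup_{\mathbf u}\;\exp(-\eta|\mathbf u|^2)\big(|\phi|+|\nabla\phi|+|\nabla^2\phi|\big)(\mathbf u).$$

Let $J\ge1$ be an integer. Constants do not depend on $J$.

*1) Polynomial approximation.* Put $\vartheta=\eta/(2\nu)$, and consider the normalised Laguerre polynomial

$$\mathcal L(x)=\frac{L_J^{(n/2)}(\vartheta x)}{L_J^{(n/2)}(0)}=\sum_{j=0}^J\binom Jj\frac{(-\vartheta x)^j}{(n/2+1)_j},\qquad\tilde{\mathcal L}(x)=\frac{1-\mathcal L(x)}x,$$

where $(\cdot)_j$ is the rising factorial. It is classical that $|\mathcal L(x)|\le\exp(\vartheta x/2)$ for $x\ge0$ [10, Eq. 18.14.8]. The identity $L_J^{(n/2)}=\sum_{j\le J}L_j^{(n/2-1)}$ and Laguerre orthogonality give, in polar coordinates,

$$\int_{\mathbb R^n}\mathcal L(|\mathbf x|^2)^2\exp(-\vartheta|\mathbf x|^2)\,d\mathbf x=C\binom{J+n/2}{J}^{-1}\le CJ^{-n/2}.\tag{19}$$

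For $0\le i<\nu-n$, let $X_i=u_{i+1}^2+\dots+u_{i+n}^2$. For $0\le i<j\le\nu$, define recursively

$$W_{ij}=1\quad(j-i\le n),\qquad W_{ij}=\tilde{\mathcal L}(X_i)\sum_{i'=i+1}^{i+n}u_{i'}^2W_{i'j}\quad(j-i>n).$$

Set $U_{ij}=u_iu_jW_{ij}$, $U=\sum_jg_jU_{0j}$ and $\lambda=\sum_jg_ju_j(1-W_{0j})$. Then $\lambda$ does not depend on $u_0$, and

$$u_0\sum_{j=1}^\nu g_ju_j=U+u_0\lambda.\tag{20}$$

For $j-i>n$, one has $U_{ij}=\tilde{\mathcal L}(X_i)\sum_{i'}(u_iu_{i'})U_{i'j}$. By induction, $U$ is a polynomial in $\mathbf t$. In multi-index notation, with $|\beta|$ the total degree,

$$U=\sum_{|\beta|\le\nu J}\alpha_\beta\frac{\mathbf t^\beta}{\beta!},\qquad\sum_\beta|\alpha_\beta|\le C^J.\tag{21}$$

To verify the bound, note that the absolute coefficient sum in this basis is at most $n^j$ for $X_i^j/j!$. It is therefore at most $(1+n)^J$ for $\tilde{\mathcal L}(X_i)$. Each of the boundedly many multiplications costs a further factor of at most $2^{\nu J}$, since $(\beta+\beta')!\le2^{|\beta+\beta'|}\beta!\,\beta'!$.

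The remainder $\lambda$ is small. For $j-i>n$,

$$1-W_{ij}=\mathcal L(X_i)+\tilde{\mathcal L}(X_i)\sum_{i'}u_{i'}^2(1-W_{i'j}),\qquad|\tilde{\mathcal L}(X_i)|X_i\le2\exp(\vartheta|\mathbf u|^2/2).$$

Iterating gives

$$|\lambda|\le C\exp(|\mathbf u|^2/32)\sum_i|\mathcal L(X_i)|\le C\exp(|\mathbf u|^2/16).\tag{22}$$

If $\mathbf u$ is zero-mean Gaussian with covariance between $I/2$ and $2I$, its density is at most $C\exp(-|\mathbf u|^2/4)$. Then (19) and (22) yield

$$\mathbb E\,\lambda(\mathbf u)^2\le CJ^{-n/2}.\tag{23}$$

Finally, the series for $\tilde{\mathcal L}$ bounds it and its first two derivatives by $2^J\exp(\vartheta x)$ for $x\ge0$. Since $\nu\vartheta=\eta/2$, it follows that $\|\lambda\|_*\le C^J$.

*2) Exponential sums.* Take an integer $M>\nu J$ and the nodes $0,\delta/M,\dots,(M-1)\delta/M$. Let $\mu_j(\tau)$ be the coefficient of $x^j$ in the Lagrange basis polynomial of node $\tau$. For $i,j<M$, the sum $\sum_\tau\mu_j(\tau)\tau^i$ equals $1$ if $i=j$, and $0$ otherwise. The product formula for the basis polynomials gives

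$$\sum_\tau|\mu_j(\tau)|\le\delta^{-j}\sum_{i=0}^{M-1}\frac{(2M)^{M-1}}{i!\,(M-1-i)!}\le\delta^{-j}11^M.$$

On the $N$-dimensional product grid, define $\mu(\boldsymbol\tau)=\sum_\beta\alpha_\beta\prod_i\mu_{\beta_i}(\tau_i)$. By (21), $\sum|\mu|\le C^J11^{NM}$, and

$$\sum_{\boldsymbol\tau}\mu(\boldsymbol\tau)\exp(\boldsymbol\tau^\top\mathbf t)-U=\sum_{\boldsymbol\tau}\mu(\boldsymbol\tau)\sum_{i\ge M}\frac{(\boldsymbol\tau^\top\mathbf t)^i}{i!}.$$

The function $\sum_{i\ge M}x^i/i!$ and its first two derivatives are bounded in modulus by $\varrho^{2-M}\exp(\varrho|x|)$. Moreover, $\varrho|\boldsymbol\tau^\top\mathbf t|\le\eta|\mathbf u|^2/2$. The right side therefore has $\|\cdot\|_*$-norm at most $C^J4^{-M}$.

Choose $M$ as a large constant multiple of $J$. Let $\mu_\pm\ge0$ be the positive and negative parts of $\mu$, and put $E_\pm=\sum_{\boldsymbol\tau}\mu_\pm(\boldsymbol\tau)\exp(\boldsymbol\tau^\top\mathbf t)$. Then, for a constant $C_2>1$,

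$$\|U-E_++E_-\|_*\le2^{-J},\qquad\|\lambda\|_*+\|E_+\|_*+\|E_-\|_*\le C_2^J.\tag{24}$$

*3) Two hypotheses.* Set

$$J=\Big\lfloor\frac{\log T}{50\log C_2}\Big\rfloor,\qquad\varepsilon=c_0\frac{J^{n/4}}{\sqrt T},$$

where $c_0$ is a small constant. For $\mathbf s\in\mathbb R^T$, write $\mathbf s_{(k)}=(s[k],\dots,s[k-\nu])$, and define the probability densities

$$P_\pm(\mathbf s)\propto\exp(-|\mathbf s|^2/2)\prod_{k=1}^T\big(1+\varepsilon E_\pm(\mathbf s_{(k)})\big).$$

Expanding the product shows that $P_\pm$ are finite mixtures of zero-mean Gaussian laws. Each component has an $n$-banded inverse covariance within $2\delta N(\nu+1)$ of $I$ in operator norm. By the choice of $\delta$, each component lies in $\mathcal G$ and has covariance between $I/2$ and $2I$.

Let $S$ be the strictly lower triangular Toeplitz matrix of $G_{\rm N}$. The two hypotheses are as follows.

* Under the first, $F=\hat F_0$ and $\mathbf s\sim P_+$, so that $\mathbf e$ has density $P_+$.
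* Under the second, $F=\hat F_0+\varepsilon G_{\rm D}$ and $\mathbf s\sim P_-$. By (2), $\mathbf e$ has density $Q_-(\mathbf e)=P_-(\mathbf e-\varepsilon S\mathbf e)$.

They are compared through $Q_+(\mathbf e)=P_+(\mathbf e-\varepsilon\boldsymbol\lambda)$, where $\boldsymbol\lambda$ has entries $\lambda[k]=\lambda(\mathbf e_{(k)})$. This is a probability density: $\lambda[k]$ depends only on earlier samples, so the substitution is a bijection with unit Jacobian.

*4) Distance between $P_+$ and $Q_+$.* Let $\mathrm{KL}$ and $\mathrm{TV}$ denote the Kullback–Leibler divergence and the total variation distance, and put $V=-\log P_+$. The Hessian of $V$ is a weighted mean of the inverse covariances of the components, minus a covariance matrix. Hence $\nabla^2V\preceq2I$, and

$$\mathrm{KL}(P_+\|Q_+)=\mathbb E_{P_+}\{V(\mathbf e-\varepsilon\boldsymbol\lambda)-V(\mathbf e)\}\le-\varepsilon\,\mathbb E_{P_+}\{\boldsymbol\lambda^\top\nabla V\}+\varepsilon^2\,\mathbb E_{P_+}|\boldsymbol\lambda|^2.$$

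The first expectation vanishes on integrating by parts, since $\lambda[k]$ does not depend on $e[k]$. For the second, use (23) when $k>\nu$ and (22) when $k\le\nu$. The divergence is then at most $C\varepsilon^2(TJ^{-n/2}+1)\le Cc_0^2$. For small $c_0$, Pinsker's inequality gives

$$\mathrm{TV}(P_+,Q_+)\le1/10.\tag{25}$$

*5) Distance between $Q_+$ and $Q_-$.* Let $\mathcal B=\{\max_k|e[k]|<4\sqrt{\log T}\}$. Both $P_+$ and $Q_-$ are mixtures of zero-mean Gaussian laws with covariance at most $3I$. They therefore give $\mathcal B$ probability $1-o(1)$.

On the larger cube with bound $5\sqrt{\log T}$, one has $\exp(\eta|\mathbf e_{(k)}|^2)\le T^{1/50}$. By (24), the functions $\lambda,E_\pm$ and their first two derivatives are bounded there by $\Theta=T^{1/25}$. Since $\varepsilon\Theta\to0$, both substitutions map $\mathcal B$ into this larger cube.

On $\mathcal B$, the function $-\log Q_+-|\mathbf e|^2/2$ is thus a sum over $k$ of terms that depend only on $e[k-2\nu],\dots,e[k]$ and have second derivatives $O(\varepsilon\Theta^2)=o(1)$. It follows that $\nabla^2(-\log Q_+)\succeq I/2$ on $\mathcal B$.

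The Bakry–Émery inequality, in its form for convex domains [11], states the following. If a probability density $Q$ on an open convex set satisfies $\nabla^2(-\log Q)\succeq I/2$, then every smooth positive probability density $Q'$ on that set satisfies

$$\mathrm{KL}(Q'\|Q)\le\mathbb E_{Q'}|\nabla\log(Q'/Q)|^2.\tag{26}$$

It is applied to the conditional laws $Q_\pm^{\mathcal B}$ given $\mathcal B$. By (20),

$$\log\frac{Q_-}{Q_+}=\text{const}+\varepsilon\sum_{k=1}^T(U-E_++E_-)(\mathbf e_{(k)})+\sum_{k=1}^T\Xi_k,$$

where

$$\begin{aligned}\Xi_k={}&\tfrac{\varepsilon^2}2\big(\lambda[k]^2-(S\mathbf e)[k]^2\big)\\&+\log\big(1+\varepsilon E_-((\mathbf e-\varepsilon S\mathbf e)_{(k)})\big)-\varepsilon E_-(\mathbf e_{(k)})\\&-\log\big(1+\varepsilon E_+((\mathbf e-\varepsilon\boldsymbol\lambda)_{(k)})\big)+\varepsilon E_+(\mathbf e_{(k)}).\end{aligned}$$

Each $\Xi_k$ depends only on $e[k-2\nu],\dots,e[k]$. By the chain rule and the mean value theorem, each of its three lines has gradient $O(\varepsilon^2\Theta^2)$ on $\mathcal B$. Furthermore, $\mathbb E_{Q_-}\exp(2\eta|\mathbf e_{(k)}|^2)\le C$. Hence (24) and (26) give

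$$\mathrm{KL}(Q_-^{\mathcal B}\|Q_+^{\mathcal B})\le CT\varepsilon^24^{-J}+CT\varepsilon^4\Theta^4\to0.$$

By (25), $Q_+(\mathcal B^c)\le1/10+o(1)$. The triangle inequality now yields

$$\mathrm{TV}(P_+,Q_-)\le\mathrm{TV}(P_+,Q_+)+Q_+(\mathcal B^c)+\mathrm{TV}(Q_+^{\mathcal B},Q_-^{\mathcal B})+Q_-(\mathcal B^c)\le\tfrac15+o(1).$$

The two feedback paths are at least $\varepsilon$ apart. An estimator satisfying (4) with $x<\varepsilon/2$ would distinguish the two mixtures with error probability at most $1/4$ under each. This requires a total variation distance of at least $1/2$. Therefore $\mathcal E_T(\mathcal G)\ge\varepsilon/2$, which together with (18) proves the second result.

**Theorem 2.** *In the setting of Section II, if $L_{G_{\rm N}}>L_A$, then for all sufficiently large $T$, with $n=L_A-1$,*

$$\boxed{c\,\frac{(\log T)^{n/4}}{\sqrt T}\le\mathcal E_T(\mathcal G)\le C\,\frac{(\log T)^{n/4}}{\sqrt T}.}$$

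### C. SIGNAL-DEPENDENT AND NON-GAUSSIAN INPUTS

In class $\mathcal N$, the smoothing identity (11) is not available, but (9), (14) and (15) remain valid.

*1) Upper bound.* Let $h=T^{-1/(n+2)}$, so that $Th^n=h^{-2}$. Let $\mathcal F_h$ be a maximal $h$-separated subset of $\mathcal F$. For $\mathbf f'\in\mathcal F_h$ and each $j$, define

$$v_k=\mathbf 1\{|\mathbf x'[k]|\le h\}\,\psi_j(\mathbf l[k]),\qquad N_j=\sum_kv_k,\qquad\tilde\Psi_j(\mathbf f')=\frac1{N_j}\sum_kv_ks'[k],$$

with $\tilde\Psi_j=\infty$ if $N_j=0$. The estimator minimises $\max_j|\tilde\Psi_j|$ over $\mathcal F_h$. Each $v_k\in[0,1]$ is determined by $s[1],\dots,s[k-1]$.

In a first step, $N_j$ is bounded below. Consider the multiples $k$ of $k_0$ in $(k_0,T]$, and call $k$ *good* if

$$\sum_{i>k_0}|\boldsymbol\gamma_i|\,|s[k-i]|+\sum_{i=1}^n|s[k-k_0-i]|\le H.$$

The left side has mean at most $C$. For a large constant $H$, Markov's inequality shows that at least half of these $k$ are good, with probability at least $0.9$.

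Condition on $s[1],\dots,s[k-k_0-1]$, and let $k$ be good. The next $k_0$ input samples have joint density at least $\prod_{k'=k-k_0}^{k-1}\rho(D_{k'}(q)s[k'])$, which is bounded below on every fixed ball. By (9), $(\mathbf x'[k],\mathbf l[k])$ is a surjective affine function of these samples, with bounded offset and with singular values in $[c,C]$. Its conditional density is thus also bounded below on every fixed ball. Hence $v_k=1$ with conditional probability at least $c_2h^n$.

Along the multiples of $k_0$, the process $\exp\sum_k(\frac12c_2h^n\mathbf 1\{k\text{ good}\}-v_k)$ is consequently a supermartingale. For a small $c_3>0$, the probability that at least half of the $k$ are good while $N_j<c_3h^{-2}$ is therefore at most $\exp(-ch^{-2})$. There are $O(h^{-L_F})$ pairs $(j,\mathbf f')$. With probability at least $0.9-o(1)$, all of them satisfy $N_j\ge c_3h^{-2}$.

In a second step, the excitation is averaged out. As $v_k^2\le v_k$, the process $\exp\sum_k(tv_kw[k]-\Lambda t^2v_k/2)$ is a supermartingale. Taking $t=\pm x/\Lambda$ gives

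$$\Pr\Big\{\Big|\sum_kv_kw[k]\Big|\ge xN_j,\;N_j\ge c_3h^{-2}\Big\}\le2\exp\Big(-\frac{c_3x^2}{2\Lambda h^2}\Big).$$

Take $x=c_*|\boldsymbol\Delta|/2+H'h$. Since $\mathcal F_h$ is $h$-separated, these probabilities sum over $(j,\mathbf f')$ to at most $C\exp(-cH'^2)$. This is below $0.1$ for a large constant $H'$.

By (14) and (15), with probability at least $3/4$, all $\mathbf f'\in\mathcal F_h$ now satisfy

$$\tfrac12c_*|\boldsymbol\Delta|-(\Lambda+H')h\le\max_j|\tilde\Psi_j(\mathbf f')|\le C|\boldsymbol\Delta|+(\Lambda+H')h.$$

Some $\mathbf f'\in\mathcal F_h$ has $|\boldsymbol\Delta|\le h$. The minimiser therefore has $|\boldsymbol\Delta|\le Ch$.

*2) Lower bound.* Let $w$ be standard white Gaussian noise. Under a first hypothesis, $F=\hat F_0$ and $s=w$, so that $e=w$.

Under a second hypothesis, $F=\hat F_0+\varepsilon G_{\rm D}$, so that $s[k]=e[k]+z_k$ with $z_k=-\varepsilon G_{\rm N}(q)e[k]$. The quantity $z_k$ is a function of the past input, and the AR coefficients can be used to imitate it. Let $\mathbf x_k=[s[k-1]\;\cdots\;s[k-n]]^\top$, fix $\delta_1>0$ with $n\delta_1^2\le1-1/\Lambda$, and choose

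$$\bar{\mathbf d}_k=-z_k\,\mathbf x_k/|\mathbf x_k|^2\quad\text{if }|z_k|<\delta_1|\mathbf x_k|,\qquad\bar{\mathbf d}_k=\mathbf 0\quad\text{otherwise}.$$

Then $|\bar{\mathbf d}_k|\le\delta_1$, and by induction $\mathbb E\,s[k]^2\le1+n\delta_1^2\Lambda\le\Lambda$. The input thus lies in $\mathcal N$, and

$$e[k]=w[k]-z_k\mathbf 1\{\delta_1|\mathbf x_k|\le|z_k|\}.$$

The divergence of the first law of $\mathbf e$ from the second is

$$\tfrac12\sum_{k=1}^T\mathbb E\big\{z_k^2\,\mathbf 1\{\delta_1|\mathbf x_k|\le|z_k|\}\big\},\tag{27}$$

where $e$ is white and $\mathbf x_k$ is computed from $s=e-\varepsilon G_{\rm N}e$.

Let $\tilde{\mathbf x}=[e[k-1]\;\cdots\;e[k-n]]^\top$. Let $Y$ be the norm of the $\nu$ preceding samples of $e$, which is independent of $\tilde{\mathbf x}$. Then

$$|z_k|+|\mathbf x_k-\tilde{\mathbf x}|\le C\varepsilon(|\tilde{\mathbf x}|+Y).$$

For small $\varepsilon$, the event in (27) therefore implies $|\tilde{\mathbf x}|\le C\varepsilon Y$ and $|z_k|\le C\varepsilon Y$. The terms with $k\le n$ vanish, because there $Y=0$. Every other term is at most $C\varepsilon^{n+2}\,\mathbb EY^{n+2}$.

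Hence (27) is at most $CT\varepsilon^{n+2}$. For $\varepsilon$ a small multiple of $T^{-1/(n+2)}$, Pinsker's inequality and the final argument of Section V-B give $\mathcal E_T(\mathcal N)\ge\varepsilon/2$. Together with Section IV-C, this proves the third result.

**Theorem 3.** *In the setting of Section II, the feedback path is identifiable over $\mathcal N$ if and only if $L_{G_{\rm N}}>L_A$. In that case, for all sufficiently large $T$, with $n=L_A-1$,*

$$\boxed{c\,T^{-1/(n+2)}\le\mathcal E_T(\mathcal N)\le C\,T^{-1/(n+2)}.}$$

## VI. DISCUSSION

### A. RELATION TO EXISTING CONDITIONS

In [4]–[6], the order condition makes one correlation matrix invertible, and the argument for (9) is of the same kind. Here it gives $\mathbf i[k]$ a positive density at every instant $k>k_0$, which does not depend on stationarity. The delay-based condition of [3] implies (8), so that it also suffices for both input classes.

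For a fixed AR model, (6) is an ordinary least squares estimator with an error of order $T^{-1/2}$. Theorem 2 shows that arbitrary time variation within $\mathcal G$ multiplies this order by exactly $(\log T)^{n/4}$, with an exponent that does not involve $L_F$. By the small-gain theorem, inserting the estimate (7) or (16) then permits a gain increase of $10\log_{10}T-O(\log\log T)$ dB, at any fixed confidence level.

The condition number of $R$ was proposed in [4] for monitoring identifiability. Section III-A shows that it does not reveal the bias caused by a changing input model.

### B. RELATION TO STATISTICAL WORK

The per-sample AR models are incidental parameters in the sense of Neyman and Scott [12]. Identification from observations near a set of probability zero is known in econometrics [13]. The closest idea is that of Graham and Powell [14], who eliminate random coefficients in panel data by using units with a nearly singular design. Their units are independent, whereas here a single dependent record is observed, and the relevant set depends on the unknown filter.

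Nearly parametric rates with logarithmic factors are known for estimating the density of a normal mixture with band-limited kernels; see [15]. Lower bounds that combine two mixtures with polynomial approximation appear in [16]. Section V-B follows that general approach, with mixtures built from overlapping local factors so that every component is a valid time-varying AR model.

### C. LIMITATIONS

The theorems concern a fixed canceller, a time-invariant feedback path and a known bound on the AR order. The constants are not optimised, and those produced by the proofs grow rapidly with $L_F$ and $n$. No claim is made that the estimators outperform frame-based PEM algorithms at practical record lengths, and no experiments are reported.

## VII. CONCLUSION

Offline identification of the feedback path has been studied for inputs whose AR model changes at every sample. For both input classes considered, and for a forward path denominator no longer than the feedback path, identifiability holds exactly when the forward path numerator is longer than the AR model. For Gaussian inputs, a weighted 2ch-AFC is then consistent, and the optimal error is of order $(\log T)^{n/4}/\sqrt T$. For signal-dependent coefficients and non-Gaussian excitation, it is of order $T^{-1/(n+2)}$. Identifiability thus rests on the finite order of the input model, and does not require that model to be stationary or even estimable.
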